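\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mb}{\mathbf{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The spectral concentration problem on quadratic domains: \\ a short proof of the commutation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Faou and Le H\'enaff showed that the spectral concentration operator of two domains bounded by quadrics commutes with a second-order differential operator. We give a short proof of this theorem. If the domains are $\{p\le 0\}$ and $\{q\le 0\}$, with $p$ and $q$ real polynomials of degree at most two, the commuting operator is the anticommutator of $p(x)$ and $q(-i\nabla)$. The commutation, on Schwartz functions and in the sense of distributions, follows from one Leibniz identity, used in space and in Fourier. No assumption on the rank or signature of the quadrics is needed. We also recover the explicit expression of the operator, with a correction that is necessary when the Fourier domain is not centered.
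\end{abstract}

\maketitle

\section{Introduction}

The spectral concentration problem asks for the functions supported in a set $\Omega_S\subset\R^d$ whose Fourier transform has the largest possible share of its energy in a set $\Omega_F\subset\R^d$. It leads to the eigenvalue problem for
\[
\Kc=\Pi_S\Pi_F\Pi_S,\qquad \Pi_Sf=\mathbf 1_{\Omega_S}f,\qquad \widehat{\Pi_Ff}=\mathbf 1_{\Omega_F}\widehat f .
\]
For $\Omega_S=[-1,1]$ and $\Omega_F=[-c,c]$, Slepian and Pollak \cite{SP} found that $\Kc$ commutes with the prolate operator $\partial_x(x^2-1)\partial_x+c^2x^2$. Slepian \cite{S} later treated balls.

Faou and Le H\'enaff \cite[Theorem 1]{FLH} extended this property to the domains
\begin{equation}\label{domains}
\begin{aligned}
\Omega_S&=\{p\le0\}, & p(x)&=x^T\Mb_Sx+v_S^Tx+c_S,\\
\Omega_F&=\{q\le0\}, & q(\xi)&=\xi^T\Mb_F\xi+v_F^T\xi+c_F,
\end{aligned}
\end{equation}
where $\Mb_S$ and $\Mb_F$ are real, symmetric and invertible. They begin with centered domains and diagonal matrices. They turn the commutation into an identity for the kernel of $\Kc$, transport an ansatz to the Fourier side, reorder it into divergence form, and adjust its potential. The general case is then approached by changes of variables.

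Two earlier ideas lead to a shorter route. The first is to commute with $\Pi_S$ and $\Pi_F$ separately. For intervals it is due to Walter \cite{W}; see also Connes and Moscovici \cite[Lemma 2.3]{CM}. Longo \cite[Section 3]{L} carried it out for the unit ball of $\R^d$, after checking by computation that the prolate operator is Fourier invariant. The second is to build the commuting operator from the anticommutator of a bispectral pair. It was introduced by Perline \cite{P} for matrices, and developed in one variable by Gr\"unbaum, Vinet and Zhedanov \cite{GVZ}. Our contribution is to combine the two for arbitrary quadrics in any dimension, where they remove the computations and the changes of variables altogether.

The paper has three aims.
\begin{itemize}
\item We prove that the anticommutator of $p(x)$ and $q(-i\nabla)$ commutes with $\Kc$ on Schwartz functions, for any real $p,q$ of degree at most two. The identity is obtained away from $\partial\Omega_S$, hence inside $\Omega_S$ as in \cite{FLH}, and on all of $\R^d$ if $\Omega_F$ is bounded. The complete proof consists of Lemma \ref{lem} and the few lines that follow Theorem \ref{thm}.
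\item For invertible $\Mb_S,\Mb_F$, we deduce the explicit formula of \cite{FLH} in corrected form. For two ellipsoids, we obtain a basis of common eigenfunctions.
\item As a complement, we show that the identity holds across $\partial\Omega_S$ for unbounded $\Omega_F$ as well. This question is not discussed in \cite{FLH}.
\end{itemize}

\subsection{Notations}
We set $\Fc f(\xi)=\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $D=-i\nabla$, and $a(D)$ is the Fourier multiplier with symbol $a$. The Schwartz space is $\Sc$, and $(\cdot,\cdot)$ is the inner product of $L^2(\R^d)$. Derivatives are taken in the sense of distributions. In a product of operators a function acts by multiplication, so that $\partial_jp\,\partial_k$ is the operator $u\mapsto\partial_j(p\,\partial_ku)$. The derivatives of the function $p$ are written $p_j$ and $p_{jk}$.

From now on $p$ and $q$ are arbitrary real polynomials as in \eqref{domains}. The symmetric matrices $\Mb_S,\Mb_F$ may be indefinite or singular.

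\section{Derivation of the commuting operator}

We define
\begin{equation}\label{defP}
\Pc=-\tfrac12\big(p(x)\,q(D)+q(D)\,p(x)\big).
\end{equation}
This is a formally self-adjoint differential operator with polynomial coefficients. Its order is exactly two when $p\neq0$ and $\Mb_F\ne0$. Since the Fourier transform turns $D$ into $\xi$ and $x$ into $i\nabla_\xi$, we have
\begin{equation}\label{hatP}
\widehat\Pc:=\Fc\Pc\Fc^{-1}=-\tfrac12\big(q(\xi)\,p(i\nabla_\xi)+p(i\nabla_\xi)\,q(\xi)\big).
\end{equation}
Thus $\Pc$ and $\widehat\Pc$ have the same form, and the next lemma applies to both.

\begin{lemma}\label{lem}
Let $p$ be a real polynomial, let $\chi=\mathbf 1_{\{p\le0\}}$, and let $Q$ be a differential operator of order at most two with constant coefficients. Then for all $u\in C^\infty(\R^d)$,
\[
(pQ+Qp)(\chi u)=\chi\,(pQ+Qp)u .
\]
\end{lemma}

\begin{proof}
On each line parallel to a coordinate axis, $p\chi=\min(p,0)$ is continuous and piecewise polynomial. Differentiating it therefore produces no Dirac mass, and $\partial_j(p\chi)=\chi p_j$. Hence, for smooth $u$,
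\begin{equation}\label{first}
\partial_j(p\chi u)=\chi\,\partial_j(pu)
\qquad\text{and}\qquad
p\,\partial_j(\chi u)=\chi\,p\,\partial_ju,
\end{equation}
the second equality being the first one minus $p_j\chi u$. So $\partial_jp$ and $p\,\partial_j$ commute with $\chi$ on smooth functions. The same holds for $\partial_jp\,\partial_k$, because
\[
\partial_j\big(p\,\partial_k(\chi u)\big)=\partial_j(p\chi\,\partial_ku)=\chi\,\partial_j(p\,\partial_ku).
\]
By linearity it suffices to consider $Q=1$, $\partial_j$ and $\partial_j\partial_k$. The first case is trivial, the second is \eqref{first}, and the third follows from the Leibniz identity
\begin{equation}\label{leibniz}
p\,\partial_j\partial_k+\partial_j\partial_k\,p=\partial_jp\,\partial_k+\partial_kp\,\partial_j+p_{jk}. \qedhere
\end{equation}
\end{proof}

\section{Quadratic domains}

\subsection{The commutation theorem}

\begin{theorem}\label{thm}
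Let $p,q$ be real polynomials of degree at most two, and let $\Kc$ be the concentration operator of $\Omega_S=\{p\le0\}$ and $\Omega_F=\{q\le0\}$. The operator \eqref{defP} is symmetric on $L^2(\Omega_S)$, in the sense that $(\Pi_S\Pc f,g)=(\Pi_Sf,\Pc g)$ for $f,g\in\Sc$. For every $f\in\Sc$,
\begin{equation}\label{comm}
\Pc\Kc f=\Kc\Pc f
\end{equation}
on $\R^d\setminus\partial\Omega_S$. If $\Omega_F$ is bounded, \eqref{comm} holds on all of $\R^d$.
\end{theorem}

\begin{proof}
Lemma \ref{lem} gives $\Pc\Pi_Sf=\Pi_S\Pc f$, and pairing with $g$ gives the symmetry. The function $u=\Pi_Sf$ decays rapidly, so $\widehat u$ is smooth. By \eqref{hatP} and Lemma \ref{lem}, now applied to $q$, we have $\widehat\Pc(\mathbf 1_{\Omega_F}\widehat u)=\mathbf 1_{\Omega_F}\widehat\Pc\widehat u$. Taking inverse Fourier transforms,
\begin{equation}\label{half}
\Pc\,\Pi_F\Pi_Sf=\Pi_F\Pc\,\Pi_Sf=\Pi_F\Pi_S\Pc f\qquad\text{on }\R^d.
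\end{equation}
It remains to see that $\Pc\Pi_Sw=\Pi_S\Pc w$ for $w=\Pi_F\Pi_Sf$. Away from $\partial\Omega_S$ this is clear, since $\mathbf 1_{\Omega_S}$ is locally constant there. If $\Omega_F$ is bounded, then $w$ is smooth and Lemma \ref{lem} gives the equality everywhere.
\end{proof}

In \cite[(10) and (15)]{FLH}, the operator $\Kc$ and the commutation relation are considered on $\Omega_S$. Theorem \ref{thm} therefore contains the commutation theorem of that paper, for all signatures. For invertible $\Mb_F$, the mask $\mathbf 1_{\Omega_F}$ belongs to $L^2$ only when $\Mb_F$ is positive definite, and then the last assertion applies. The boundedness condition in that assertion is removed in Section \ref{sec:unbounded}.

\subsection{Explicit expression}
Assume that $\Mb_S$ and $\Mb_F$ are invertible. We use the notation of \cite{FLH}. For $\bullet\in\{S,F\}$, write $\Mb_\bullet=U_\bullet\Lambda_\bullet U_\bullet^T$ with $U_\bullet$ orthogonal and $\Lambda_\bullet$ diagonal, and let $w_\bullet=-\frac12\Lambda_\bullet^{-1}U_\bullet^Tv_\bullet$. Set
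\begin{gather*}
b=w_S^T\Lambda_Sw_S-c_S,\qquad \beta=w_F^T\Lambda_Fw_F-c_F,\qquad y=U_S^Tx-w_S,\\
\mathbf A(y)=(y^T\Lambda_Sy-b)\,\Lambda_F,\qquad C(y)=\beta\,y^T\Lambda_Sy .
\end{gather*}
Finally, let $\xi_F=U_Fw_F$ be the center of the Fourier quadric.

\begin{corollary}\label{cor:formula}
If $\Mb_S$ and $\Mb_F$ are invertible, then, up to the additive constant $\operatorname{tr}(\Mb_S\Mb_F)-\beta b$, the operator $\Pc$ is equal to
\begin{equation}\label{explicit}
(\nabla-i\xi_F)^T\,U_F\,\mathbf A(y)\,U_F^T\,(\nabla-i\xi_F)+C(y).
\end{equation}
\end{corollary}

\begin{proof}
Let $\widetilde\nabla=\nabla-i\xi_F$. Completing the squares gives $p(x)=y^T\Lambda_Sy-b$ and $q(D)=-\widetilde\nabla^T\Mb_F\widetilde\nabla-\beta$. Identity \eqref{leibniz}, conjugated by $e^{i\xi_F\cdot x}$, holds with $\widetilde\nabla$ in place of $\nabla$. Hence
\[
\Pc=\widetilde\nabla^T\,p\,\Mb_F\widetilde\nabla+\operatorname{tr}(\Mb_S\Mb_F)+\beta p .
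\]
It remains to note that $p\,\Mb_F=U_F\mathbf A(y)U_F^T$ and $\beta p=C(y)-\beta b$.
\end{proof}

\begin{remark}
For centered diagonal quadrics, \eqref{explicit} is the operator of \cite[Proposition 2]{FLH}. The formula printed in \cite[Theorem 1]{FLH} differs from \eqref{explicit} in two ways. It has an unindexed factor $U^T$ on both sides of $\mathbf A$; these factors should be read as $U_F$ and $U_F^T$. It also omits $\xi_F$, and this shift is necessary.

Indeed, take $p=x^2-1$ and $q=(\xi-1)^2-1$. The unshifted operator is $\Pc_0=\partial_x(x^2-1)\partial_x+x^2$, and $\Kc$ has kernel $k(x-x')$ with $k(z)=\frac1{2\pi}\int_0^2e^{i\xi z}d\xi$. On $(-1,1)^2$, the kernel of $\Pc_0\Kc-\Kc\Pc_0$ is
\[
(x+x')\big[z\,k''(z)+2k'(z)+z\,k(z)\big],\qquad z=x-x'.
\]
On the diagonal it equals $4ix/\pi$, so $\Pc_0$ does not commute with $\Kc$.
\end{remark}

\begin{remark}
Avoiding the reduction to diagonal matrices is more than a convenience. A change of variables $x=Lx'$ imposes $\xi=L^{-T}\xi'$, and so replaces $\Mb_S\Mb_F$ by a similar matrix. For $p=x_1^2-x_2^2-1$ and $q=2\xi_1\xi_2-1$, this product has eigenvalues $\pm i$. No real linear change of variables then makes both matrices diagonal, but Theorem \ref{thm} applies as it stands.
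\end{remark}

\subsection{Common eigenfunctions}
For ellipsoids, the commutation gives a common eigenbasis without any assumption on multiplicities. For the unit ball, compare \cite[Corollary 3.7]{L}.

\begin{corollary}
If $\Omega_S$ and $\Omega_F$ are bounded and have nonempty interiors, then $L^2(\Omega_S)$ has an orthonormal basis of common eigenfunctions of $\Kc$ and $\Pc$, smooth up to the boundary.
\end{corollary}

\begin{proof}
On $L^2(\Omega_S)$, the operator $\Kc$ is self-adjoint and has a bounded kernel, so it is compact. It is also injective: if $\Kc\psi=0$, then $\|\Pi_F\psi\|^2=(\Kc\psi,\psi)=0$, and the entire function $\widehat\psi$ vanishes on an open subset of $\R^d$. Thus $L^2(\Omega_S)$ is the orthogonal sum of finite-dimensional eigenspaces $E_\lambda$ with $\lambda\neq0$.

If $\psi\in E_\lambda$, then $\psi=\lambda^{-1}\Pi_S\Pi_F\psi$. Since $\Pi_F\psi$ is smooth, $\psi=\Pi_Sf$ for some $f\in C_c^\infty$. Then $\Pc\psi=\Pi_S\Pc f\in L^2(\Omega_S)$ and
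\[
\Kc\Pc\psi=\Kc\Pc f=\Pc\Kc f=\lambda\Pc\psi .
\]
So $\Pc$ restricts to a symmetric endomorphism of each $E_\lambda$, which we diagonalize.
\end{proof}

\section{Unbounded Fourier domains}\label{sec:unbounded}

When $\Omega_F$ is unbounded, Theorem \ref{thm} leaves open whether $\Pc\Kc f$ has a singular part carried by $\partial\Omega_S$. We show that it does not, using a frequency cutoff and a commutator estimate of Friedrichs type. Nothing above depends on this section.

\begin{proposition}
For all real polynomials $p,q$ of degree at most two and all $f\in\Sc$, identity \eqref{comm} holds on the whole of $\R^d$.
\end{proposition}

\begin{proof}
As $\Kc$ is bounded on $L^2$, we may assume by density that $f\in C_c^\infty$. Let $\theta\in C_c^\infty$ be even and equal to $1$ on the unit ball, and set $\theta_R(\xi)=\theta(\xi/R)$ for $R\ge1$. Let $u=\Pi_Sf$ and $w=\Pi_Fu$. Since $\theta_R(D)w$ is smooth, Lemma \ref{lem} and \eqref{half} give
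\[
\Pc\,\Pi_S\theta_R(D)w=\Pi_S\theta_R(D)\Pi_F\Pi_S\Pc f+\Pi_S[\Pc,\theta_R(D)]w .
\]
As $R\to\infty$, the left-hand side tends to $\Pc\Kc f$ and the first term on the right tends to $\Kc\Pc f$, as distributions. We must show that the last term tends to zero.

By Lemma \ref{lem}, the Fourier transform of $[\Pc,\theta_R(D)]w$ is $\mathbf 1_{\Omega_F}[\widehat\Pc,\theta_R]\widehat u$. By \eqref{leibniz}, $\widehat\Pc$ is a linear combination of the operators $\partial_jq\,\partial_k$, $q\,\partial_j$ and of a polynomial. Using \eqref{first}, we see that $\mathbf 1_{\Omega_F}[\widehat\Pc,\theta_R]\widehat u$ is a linear combination, with coefficients independent of $R$, of
\[
\partial_j(a_k\widehat u),\qquad a_j\,\partial_k\widehat u,\qquad a_j\widehat u,
\qquad\text{where } a_j=\min(q,0)\,(\partial_j\theta_R).
\]
Derivatives in $\xi$ correspond to multiplications by coordinates, which commute with $\Pi_S$ and preserve $C_c^\infty$. It therefore suffices to prove, for each $a=a_j$, that
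\[
B_R(f,g):=\int(\Pi_Sg)\;a(D)(\Pi_Sf)\,dx\longrightarrow0\qquad\text{for all }f,g\in C_c^\infty .
\]

The function $a$ vanishes for $|\xi|\le R$. On the support of $\theta_R$ we have $q=O(R^2)$, $\nabla q=O(R)$ and $q(\xi)-q(-\xi)=O(R)$. Moreover $\partial_j\theta_R$ is odd and $O(R^{-1})$, with gradient $O(R^{-2})$. Hence, with $C$ independent of $R$,
\[
|a(\xi)+a(-\xi)|\le C,\qquad |a(\xi)-a(\eta)|\le C|\xi-\eta| .
\]
The transpose of $a(D)$ is $a(-D)$, so the first bound and dominated convergence give
\begin{equation}\label{sum}
B_R(f,g)+B_R(g,f)\longrightarrow0 .
\end{equation}
Next, for $h\in C_c^\infty$ and $\varphi\in L^2$,
\[
\Fc\big([a(D),h]\varphi\big)(\xi)=(2\pi)^{-d}\int\big(a(\xi)-a(\eta)\big)\,\widehat h(\xi-\eta)\,\widehat\varphi(\eta)\,d\eta .
\]
The integrand vanishes as soon as $R\ge\max(|\xi|,|\eta|)$. By the second bound it is dominated by $C|\xi-\eta|\,|\widehat h(\xi-\eta)|\,|\widehat\varphi(\eta)|$, whose integral in $\eta$ belongs to $L^2(d\xi)$ by Young's inequality. Dominated convergence, applied twice, gives $[a(D),h]\varphi\to0$ in $L^2$. Consequently
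\[
B_R(hf,g)-B_R(f,hg)\longrightarrow0\qquad\text{for all }f,g,h\in C_c^\infty.
\]
Choose $e\in C_c^\infty$ equal to $1$ on the supports of $f$ and $g$. Then $B_R(f,g)=B_R(fe,g)$ and $B_R(g,f)=B_R(ge,f)$ are both equal to $B_R(e,fg)+o(1)$. Together with \eqref{sum}, this gives $B_R(f,g)\to0$.
\end{proof}

\section{Perspectives and open questions}

The proof shows why quadrics appear in this problem. Lemma \ref{lem} allows a polynomial of any degree, but requires an operator of order at most two. Using it in space bounds the degree of $q$, and using it in Fourier bounds the degree of $p$.

For unbounded domains we have established the commutation on Schwartz functions only. In the one-dimensional centered case, Connes and Moscovici \cite[Theorem 2.6]{CM} constructed a self-adjoint extension of the prolate operator on $L^2(\R)$ that commutes with both projections. We do not know whether $\Pc$ has such an extension for every pair of quadrics.

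\end{document}
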